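# Negative Proximal Restarts of LP Decoding Attain the Belief Propagation Threshold in a High-Rate Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*— Penalized decoders add a concave term to the linear programming (LP) decoding objective of a low-density parity-check (LDPC) code, and restartable decoders recenter this term at their own past outputs. We analyze both for random $(l,r)$-regular codes on the binary symmetric channel with crossover probability $\lambda/r$. The block length tends to infinity first, and then $r\to\infty$ with $l/\ln r\to\kappa$. Each nonconvex subproblem is treated by a bounded number of exactly solved linearizations. We prove that in this limit a single number describes each iterate, and that it obeys an explicit recursion. With the squared $\ell_2$ penalty and suitable parameters, two restarts and six linear programs decode at every $\lambda$ below the belief propagation (BP) threshold, for every $\kappa$. The usual fixed center does not achieve this. As $\kappa\to\infty$, the BP threshold grows like $\frac14\ln\kappa$, whereas the thresholds of LP decoding and of the $\ell_1$ and squared $\ell_2$ penalties centered at $1/2$ tend to $1$, whatever the penalty weight.**

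***Index Terms*— LDPC, LP decoding, negative proximal regularization, restartable decoder, decoding threshold.**

## I. Introduction

Low-density parity-check (LDPC) codes [1] are usually decoded by belief propagation (BP), whose noise threshold is given by density evolution [2]. Linear programming (LP) decoding [3] is the main alternative based on optimization, and it can be implemented efficiently by the alternating direction method of multipliers (ADMM) [4]. It corrects a constant fraction of errors [5], [6], but in simulations it tolerates less noise than BP. With check degree $r$, its threshold on the binary symmetric channel (BSC) is at most $1/r$ [7].

Two approaches to this gap have been studied. The first tightens the relaxation, and the asymptotic results are negative. Redundant checks do not raise the threshold under natural conditions on the graph [8]. For random regular codes, even linearly many Sherali–Adams rounds fail above a crossover probability of about $1/r$ [9].

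The second approach changes the objective. In [10], a failed LP solution is used to reweight a second LP. In [11], a concave penalty centered at the all-$1/2$ vector is added, and linearizing the $\ell_1$ penalty gives another reweighted decoder. Both papers improve provable lower bounds on the correctable fraction of errors. As [10] points out, this does not determine whether the true threshold has moved. Chen, Wang, Zhu and Wen [12], following an idea in [13], restart the decoder with a negative proximal term centered at an average of its earlier outputs. Their simulations show further gains, but they give no guarantee that the restarts lead to the transmitted codeword. It is not clear that they should, since the decoder is pushed away from its own best estimates.

In this paper, we show that these restarts can close the whole gap to BP, including where a fixed center closes almost none of it. We consider random $(l,r)$-regular codes on the BSC with crossover probability $\lambda/r$, as $r\to\infty$ with $l/\ln r\to\kappa$. The rate then tends to one, and the thresholds are constant fractions of the Shannon limit $\lambda=\kappa\ln2$. We keep the model and the center update of [12]. Our inner solver is a bounded number of linearization steps, each an ordinary LP. We do not analyze the nonconvex ADMM iteration used in the simulations of [11] and [12].

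In this setting, our contributions are as follows:

- We describe the LP solution when LP decoding fails (Theorem 1). Almost all flipped bits move by the same amount $a$ toward their correct values, and almost all other bits move negligibly. The amount $a$ is positive up to the BP threshold.
- We prove that the restartable decoder with the squared $\ell_2$ penalty attains the BP threshold if its fixed weight is small and its moving weight is large (Theorem 3). An averaging window of length $T$ needs $T+1$ restarts.
- We prove that centering the penalty at $1/2$ loses an unbounded factor in the threshold as $\kappa\to\infty$, and that the $\ell_1$ penalty gains nothing over LP decoding (Theorem 4).

The idea that a failed LP solution locates errors is from [10], where it is proved slightly above the range in which LP decoding is certified to succeed. Our feasible points are local constructions in the spirit of [7], built from truncated likelihood ratios as in [14]. The divergence condition for BP has the same form as that for separate decoding in group testing [15].

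Section II fixes the models and the ensemble. Section III presents the decoder and its scalar model. Section IV contains the analysis, Section V compares the thresholds, and Section VI concludes.

## II. Preliminaries

Let $\mathbf H$ be an $m\times n$ parity-check matrix. Checks are indexed by $i$ and bits by $j$, and $\partial$ denotes the neighborhood of a node or set in the Tanner graph. We write $\mathbf x(S)=\sum_{j\in S}x_j$. The norm $\|\cdot\|$ is Euclidean, and $D(\cdot\|\cdot)$ is the binary relative entropy in nats.

### A. LP Relaxation

The fundamental polytope [3] is

$$\mathcal P=\{\mathbf x\in[0,1]^n:\ \|\mathbf x_{\partial i}-\mathbf v\|_1\ge1\ \text{for all } i \text{ and all binary }\mathbf v\text{ of odd weight}\}.\tag{1}$$

For a received word $\mathbf y\in\{0,1\}^n$, we scale the log-likelihood ratios to $\gamma_j=1-2y_j$. The LP decoder minimizes $\boldsymbol\gamma^T\mathbf x$ over $\mathcal P$.

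It is convenient to use the displacement $u_j=|x_j-y_j|$, which ranges over a reflected polytope $\mathcal P_{\mathbf y}$. In these coordinates, all our decoders depend only on the set $\mathcal E$ of flipped bits. We therefore assume that $\mathbf 0$ is sent. The transmitted codeword is then $\mathbf u=\mathbf 1_{\mathcal E}$.

### B. Restartable Decoding Model

The model of [12] is

$$\min_{\mathbf x\in\mathcal P}\ \boldsymbol\gamma^T\mathbf x-\rho f(\mathbf x-\hat{\mathbf x}),\tag{2}$$

where $f=\|\cdot\|^2$ (the $\ell_2$ penalty) or $f=\|\cdot\|_1$ (the $\ell_1$ penalty). Let $\boldsymbol\zeta$ be the all-$1/2$ vector. Run $k$ uses $\rho^k=\alpha+\beta^k$ and the center

$$\hat{\mathbf x}^0=\boldsymbol\zeta,\qquad \hat{\mathbf x}^k=\frac{\alpha\boldsymbol\zeta+\beta^k\bar{\mathbf x}^k}{\alpha+\beta^k}\quad(k\ge1),\tag{3}$$

where $\bar{\mathbf x}^k$ averages the outputs of the last $\min(k,T)$ runs. Run $0$ alone is the penalized model of [11].

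### C. Ensemble and Thresholds

The Tanner graph is uniform among simple graphs with bit degree $l$ and check degree $r$, and $r$ divides $n$. We fix $\kappa>0$, let $l=l(r)$ satisfy $l/\ln r\to\kappa$, and put

$$\tau=1/\kappa,\qquad p=\lambda/r,\qquad N=n/r=m/l,$$

where $p$ is the crossover probability. There are about $\lambda N$ flipped bits.

*Definition 1:* A decoder *succeeds at* $\lambda$ if, for every sufficiently large $r$, its frame error rate tends to $0$ as $n\to\infty$. It *fails at* $\lambda$ if this rate tends to $1$ instead. Its *threshold* is the supremum of all $\lambda_0$ such that it succeeds throughout $(0,\lambda_0)$. For BP, success means that the bit error probability of density evolution tends to zero.

Let $K$ be Poisson with mean $\lambda$, and set

$$q=\Pr(K\text{ odd})=\tfrac12(1-e^{-2\lambda}),\qquad \pi=\Pr(K=1)=\lambda e^{-\lambda}.$$

Define $\lambda_{\rm LP}\in(0,1)$ and $\lambda_{\rm BP}>0$ as the respective solutions of

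$$D(e^{-\lambda}\|\pi)=\tau,\qquad D(1-q\|q)=\tau.\tag{4}$$

On these ranges, both left sides decrease strictly from $\infty$ to $0$.

We call $\lambda$ *admissible* if $q<e^{-\tau}$. Since $D(1-q\|q)<\ln(1/q)$, the admissible values form an open interval containing $(0,\lambda_{\rm BP}]$. If $\kappa\ge1/\ln2$, every $\lambda$ is admissible.

## III. Restartable LP Decoding

### A. Decoding Algorithm

A *step* replaces the concave term of (2) by its linearization at the current point:

$$\mathbf x\leftarrow\arg\min_{\mathbf x'\in\mathcal P}\ (\boldsymbol\gamma-\rho^k\mathbf g)^T\mathbf x',\tag{5}$$

where $\mathbf g$ is a subgradient of $f$ at $\mathbf x-\hat{\mathbf x}^k$. We take $\mathbf g=\mathbf0$ in the very first step, which is therefore LP decoding. All other ties may be broken arbitrarily.

---

**Algorithm 1** Restartable LP Decoding

**Input:** $\boldsymbol\gamma$, weights $\alpha\ge0$ and $\beta^k>0$, window $T\ge1$, number of restarts $R$, step limit $L\ge2$.

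1. Set $\mathbf x=\boldsymbol\zeta$.
2. **for** $k=0,\dots,R$ **do**
3. &emsp;Compute $\rho^k$ and $\hat{\mathbf x}^k$ by (3).
4. &emsp;From the current $\mathbf x$, perform at least $2$ and at most $L$ steps (5). After any step, **return** $\mathrm{round}(\mathbf x)$ if it is a codeword.
5. &emsp;Record $\mathbf x$ as the output of run $k$.
6. **end for**; declare failure.

---

Unless stated otherwise, the parameters do not depend on $n$ or $r$. For the $\ell_2$ penalty, a step after the first minimizes $\mathbf c^T\mathbf u'$ over $\mathcal P_{\mathbf y}$, where, up to a positive factor,

$$c_j=1-2\theta u_j\quad(k=0),\qquad c_j=1-\frac{2\alpha u_j+2\beta^k(u_j-\bar u^k_j)}{1+\alpha}\quad(k\ge1).\tag{6}$$

Here $\theta=\rho^0/(1+\rho^0)$, and $\bar{\mathbf u}^k$ is the displacement of $\bar{\mathbf x}^k$.

### B. Scalar Model

Suppose that every flipped bit has displacement $a$. By (1), a check with an odd number $K$ of flipped bits needs a total displacement of at least $1-Ka$ from its other bits. The following quantities describe the cheapest way to supply it.

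Fix an admissible $\lambda$. For $a\in[0,1)$, put

$$h_a(K)=(1-Ka)_+\mathbf 1\{K\text{ odd}\},\quad s_a=\max(h_a,\sigma),\quad B(a)=\mathbb E s_a,\quad \nu_a=s_a/B(a),$$

where $\sigma=\sigma(a)\in(0,1-a)$ is determined by $\mathbb E[\nu_a\ln\nu_a]=\tau$. Define

$$W_a=\ln\frac{s_a}{\sigma},\qquad \Lambda(a)=\tau+\ln\mathbb E e^{W_a},\qquad \phi(a)=\frac{\mathbb E W_a(K+1)}{\Lambda(a)}.$$

The function $W_a$ is bounded and nonnegative. It is positive at $K=1$, and it is positive only where $K$ is odd and $s_a=1-Ka$. Since $\mathbb E[\nu_aW_a]=\Lambda(a)$, we have

$$\Lambda(a)B(a)=\mathbb E[W_a\cdot(1-Ka)],\qquad \mathbb E[KW_a]=\lambda\Lambda(a)\phi(a).\tag{7}$$

For $a\ge1/3$, we have $h_a=(1-a)\mathbf 1\{K=1\}$, so $\nu_a,W_a,\Lambda,\phi$ do not depend on $a$. We use the same values at $a=1$, and set $B(1)=0$ and $\phi_1=\phi(1)$. Finally, let $t_0>q$ and $t_1>\pi$ solve $D(t_0\|q)=D(t_1\|\pi)=\tau$.

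*Lemma 1:* The quantities above are well defined, and $\phi$ is jointly continuous in $(a,\lambda)$. Moreover:

1. $B$ is convex and $B'=-\lambda\phi$. The function $\phi$ is nonincreasing, and it is strictly decreasing where it exceeds $\phi_1$.
2. $\phi(0)=(1-q)/t_0>\phi_1=e^{-\lambda}/t_1$, and $\phi_1<1/\lambda$.
3. $\phi_1-1$ has the sign of $\lambda_{\rm LP}-\lambda$, and $\phi(0)-1$ has the sign of $\lambda_{\rm BP}-\lambda$. In particular, $\lambda_{\rm LP}<\lambda_{\rm BP}$.

*Proof:* Regard $I(\sigma)=\mathbb E[\nu\ln\nu]$ as a function of the floor $\sigma$. It is continuous, $I(1-a)=0$, and $I(0+)\ge\ln(1/q)>\tau$. Except at finitely many points,

$$I'(\sigma)=\frac{\Pr(h_a<\sigma)}{\mathbb Es}\big(\ln\sigma-\mathbb E[\nu\ln s]\big)<0.$$

Hence $\sigma(a)$ exists, is unique, and depends continuously on $(a,\lambda)$.

For $a,a'<1$, the Gibbs inequality gives $\mathbb E[\nu_{a'}W_a]\le\Lambda(a)$, with equality only if $\nu_{a'}=\nu_a$. By (7),

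$$\Lambda(a)B(a')\ge\mathbb E[W_as_{a'}]\ge\mathbb E[W_a\cdot(1-Ka')]=\Lambda(a)\big(B(a)-\lambda\phi(a)(a'-a)\big).\tag{8}$$

Thus $B$ is convex, with the continuous subgradient $-\lambda\phi$.

Suppose that $\phi(a)=\phi(a')$ with $a\ne a'$. Then (8) is an equality, so $s_a$ and $s_{a'}$ are proportional. Since $(1-3a)/(1-a)$ is strictly monotone, this forces $W_a(3)=0$. Then $W_a$ is supported on $K=1$, so $W_a=W_1$ and $\phi(a)=\phi_1$. Because $W_0(3)>0$, we also obtain $\phi(0)>\phi_1$.

The densities $\nu_0$ and $\nu_1$ take two values each. They give mass $t_0$ to the odd integers and mass $t_1$ to $K=1$, respectively. Hence $\Lambda(0)=t_0W_0(1)$ and $\Lambda(1)=t_1W_1(1)$. This proves the formulas in part 2, and $t_1>\pi$ gives $\phi_1<1/\lambda$. Part 3 follows by comparison with (4). ∎

For real $\omega$, let

$$\mathcal A(\omega)=\arg\min_{a\in[0,1]}\ \{\lambda\omega a+B(a)\}.$$

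By Lemma 1, this set is $\{0\}$ if $\omega>\phi(0)$ and $\{1\}$ if $\omega<\phi_1$. Otherwise it is $\{a:\phi(a)=\omega\}$. If $\omega>\phi_1$, it is a single point of $[0,1/3)$.

## IV. Performance Analysis

### A. Typical Instances

Let $K_i=|\partial i\cap\mathcal E|$, and let $\mathcal U=\{i:K_i=1\}$. For a function $F$ on the checks, $\langle F\rangle$ denotes its average over all checks. The *excess* of bit $j$ is

$$X_F(j)=\frac1l\sum_{i\in\partial j}F_i-\tau-\ln\langle e^F\rangle.$$

A function of $K$ is regarded as a function on the checks through $K_i$. An *instance* is a Tanner graph together with a set $\mathcal E$. Below, $o(\cdot)$ refers to $r\to\infty$ and is uniform in $n$.

*Lemma 2:* Fix an admissible $\lambda$. For every large $r$, there is a set of *typical* instances whose probability tends to $1$ as $n\to\infty$, such that every sequence of typical instances with $r\to\infty$ has the following properties.

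- **(P1)** $|\mathcal E|=(\lambda+o(1))N$. The empirical law of $(K_i)$ tends to that of $K$ in total variation. Uniformly over all but $o(N)$ bits $j\in\mathcal E$, the empirical law of $(K_i)_{i\in\partial j}$ tends to that of $K+1$.
- **(P2)** For each $\varepsilon>0$ there is $\eta>0$ such that, eventually, $|\partial S|\ge(1-\varepsilon)l|S|$ for all sets $S$ of at most $\eta N$ bits.
- **(P3)** There are $\varepsilon_r\to0$ such that
$$\sum_{j\in S}X_F(j)+\sum_{j\in S'}X_{F'}(j)\le\varepsilon_rN$$
for all disjoint $S,S'\subseteq\mathcal E^c$ of size at most $N$, all $Y\subseteq\mathcal E$, and all $F,F'$ with values in $[-r,r]$ such that $F_i$ is a function of $K_i$, and $F_i'$ is a function of $K_i$ and $\mathbf 1\{i\in\partial(S\cup Y)\}$.
- **(P4)** For each rational $a\in(0,1)$ and each $\varepsilon>0$, eventually some $\mathbf v\in\mathcal P_{\mathbf y}$ equals $a$ on $\mathcal E$ and has $\mathbf v(\mathcal E^c)\le(B(a)+\varepsilon)N$.

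The proof is in Appendix A. If a decoder does not succeed at $\lambda$, it errs on a sequence of typical instances with $r\to\infty$. If it does not fail, it is correct on such a sequence. The rest of this section is therefore deterministic, and we may pass to subsequences freely.

We will use one elementary fact with (P3). Suppose that every set of at most $N$ of the numbers $X_j$ has sum at most $\varepsilon N$. Then the $N$ largest positive parts $X_j^+$ sum to at most $\varepsilon N$, and the others are at most $\varepsilon$ each. Hence

$$\sum_j u_jX_j^+\le\varepsilon(N+\|\mathbf u\|_1)\qquad\text{whenever all }u_j\in[0,1].\tag{9}$$

The next lemma is a form of the principle that expansion spreads out pseudocodewords [5], [8].

*Lemma 3:* If $|Z|=o(N)$, then $\mathbf x(Z)=o(\|\mathbf x\|_1)$ uniformly over $\mathbf x\in\mathcal P$. In particular, a codeword of weight $o(N)$ is eventually zero.

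*Proof:* Fix $\varepsilon>0$. Starting from a nonempty $Z$, repeatedly add any bit with more than $2\varepsilon l$ checks in the neighborhood of the current set. After $|Z|$ additions, we would have $2|Z|$ bits with fewer than $(2-2\varepsilon)l|Z|$ neighbors, contrary to (P2). So the process ends at a set $Z'$ of size $o(N)$.

By (1), every check satisfies $2\max_{j\in\partial i}x_j\le\mathbf x(\partial i)$. Summing over $\partial Z'$, and applying (P2) to the level sets of $\mathbf x$ within $Z'$, gives

$$2(1-\varepsilon)l\,\mathbf x(Z')\le2\int_0^1|\partial\{j\in Z':x_j>t\}|\,dt\le l\,\mathbf x(Z')+2\varepsilon l\big(\|\mathbf x\|_1-\mathbf x(Z')\big).$$

Thus $\mathbf x(Z')\le2\varepsilon\|\mathbf x\|_1$. ∎

### B. State Evolution

We say that $\mathbf u$ has *state* $a$ if $\|\mathbf u-a\mathbf 1_{\mathcal E}\|^2=o(N)$. Let $\mathbf c^\omega$ equal $\omega$ on $\mathcal E$ and $1$ elsewhere.

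*Theorem 1:* Fix an admissible $\lambda$ and a real $\omega$. Along a typical sequence, let $\mathbf u$ minimize $\mathbf c^T\mathbf u$ over $\mathcal P_{\mathbf y}$, where $\|\mathbf c\|_\infty=O(1)$ and $\|\mathbf c-\mathbf c^\omega\|^2=o(N)$.

1. If $\omega<\phi_1$, then eventually $\mathbf u=\mathbf 1_{\mathcal E}$.
2. On every subsequence where $\mathbf u(\mathcal E)/|\mathcal E|$ converges, its limit $a$ belongs to $\mathcal A(\omega)$, and $\mathbf u$ has state $a$.

The cost $\mathbf c$ may depend arbitrarily on the instance. This allows the theorem to be applied to successive steps.

*Proof of part 1:* By (P1),

$$X_{W_1}(j)=W_1(1)\big(|\partial j\cap\mathcal U|/l-t_1\big)+o(1).$$

By (P1), (P3) and the hypothesis on $\mathbf c$, the following hold uniformly outside a set of $o(N)$ bits:

- $c_j=c_j^\omega+o(1)$;
- $|\partial j\cap\mathcal U|/l\le t_1+o(1)$ if $j\notin\mathcal E$;
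- $|\partial j\cap\mathcal U|/l\ge e^{-\lambda}-o(1)$ if $j\in\mathcal E$.

Lemma 3 makes the exceptional bits negligible for every $\mathbf x\in\mathcal P$. At a check in $\mathcal U$, the value of $\mathbf x$ on the flipped bit is at most the sum of its other values. Summing over $\mathcal U$ yields

$$\phi_1\mathbf x(\mathcal E)\le\mathbf x(\mathcal E^c)+o(\|\mathbf x\|_1).$$

In particular, $\mathbf x(\mathcal E^c)$ is at least a constant fraction of $\|\mathbf x\|_1$. The cost of $\mathbf x$ minus that of $\mathbf x=\mathbf0$ is

$$\mathbf x(\mathcal E^c)-\omega\mathbf x(\mathcal E)+o(\|\mathbf x\|_1)\ge\big(1-\omega^+/\phi_1\big)\mathbf x(\mathcal E^c)-o(\|\mathbf x\|_1).$$

This is eventually positive for all nonzero $\mathbf x\in\mathcal P$.

*Proof of part 2:* We proceed in five steps.

*Step 1: the upper bound.* For $\mathbf v\in[0,1]^n$, the Cauchy–Schwarz inequality gives $(\mathbf c-\mathbf c^\omega)^T\mathbf v=o(N+\|\mathbf v\|_1)$. Comparison with the points in (P4) shows that $\|\mathbf u\|_1=O(N)$. We may therefore assume that $\mathbf u(\mathcal E^c)/N\to b$. The same comparison gives

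$$\lambda\omega a+b\le\min_{a'\in[0,1]}\{\lambda\omega a'+B(a')\}.\tag{10}$$

*Step 2: complementary slackness.* Write $W,\nu,\Lambda$ for their values at $a$. Let $z_i=\mathbf u(\partial i)$. If $K_i$ is odd, then $\mathbf y_{\partial i}$ has odd weight, so $z_i\ge1$ by (1).

The average of $W$ over $\partial j$ is $\Lambda+X_W(j)+o(1)$. By (P1), it is $\Lambda\phi(a)+o(1)$ for all but $o(N)$ flipped bits. By (P3) and (9), $\sum_{j\notin\mathcal E}u_jX_W(j)^+=o(N)$. Exchanging the sums over bits and checks, and using (7), we obtain

$$\langle W(z-1)\rangle+\frac1N\sum_{j\notin\mathcal E}u_j|X_W(j)|=\Lambda b+\lambda a\Lambda\phi(a)-\mathbb EW+o(1)=\Lambda\,(b-B(a))+o(1).$$

Both terms on the left are nonnegative, so $b\ge B(a)$. With (10), this gives $b=B(a)$ and $a\in\mathcal A(\omega)$. Both terms must then vanish in the limit. Since $W(1)>0$,

$$\sum_{i\in\mathcal U}|z_i-1|=o(m),\qquad \sum_{j\notin\mathcal E}u_j|X_W(j)|=o(N).\tag{11}$$

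If $a=1$, then $b=0$ and the proof is complete. Assume that $a<1$, so that $\nu(1)b=s_a(1)=1-a$.

*Step 3: the unflipped bits cannot avoid a test set.* Let $Y\subseteq\mathcal E$ and $S\subseteq\mathcal E^c$, with $|S|\le\eta N$, $0\le\eta\le1$ and $\sum_{j\in S}|X_W(j)|=o(N)$. Put $\Gamma=\mathcal U\cap\partial(S\cup Y)$, and suppose that $|\Gamma|/m\to\chi$. We claim that

$$\frac1m\sum_{i\in\Gamma}\mathbf u\big(\partial i\setminus(\mathcal E\cup S)\big)\ge\chi\big(1-a-\nu(1)\eta\big)-o(1).\tag{12}$$

Fix $\delta>0$ and let $F'=W-\delta\mathbf 1_\Gamma$. Since $\nu=e^W/\mathbb Ee^W$ and $\ln(1-x)\le-x$,

$$X_{F'}(j)\ge X_W(j)-\delta\frac{|\partial j\cap\Gamma|}{l}+\nu(1)\chi(1-e^{-\delta})-o(1).\tag{13}$$

Apply (P3) with $F=W$ and this $S$. The first sum there is $o(N)$, so (9) gives $\sum_{j\notin\mathcal E\cup S}u_jX_{F'}(j)\le o(N)$. Now multiply (13) by $u_j$, sum over $j\notin\mathcal E\cup S$, and use (11). The left side of (12) is then at least

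$$\nu(1)\chi\,(b-\eta)\,\frac{1-e^{-\delta}}{\delta}-o(1).$$

Letting $\delta\to0$ proves the claim.

*Step 4: the flipped bits.* Fix $\varepsilon>0$. Take $S=\emptyset$, $\eta=0$ and $Y=\{j\in\mathcal E:u_j\ge a+\varepsilon\}$. Each check in $\Gamma$ receives at least $a+\varepsilon$ from its flipped bit. By (11) and (12),

$$\chi\ge\chi(a+\varepsilon)+\chi(1-a),$$

so $\chi=0$ on every subsequence where it is defined. By (P1), $|\Gamma|=l(e^{-\lambda}|Y|+o(N))$, and hence $|Y|=o(N)$. This holds for every $\varepsilon$, and the mean of $\mathbf u$ on $\mathcal E$ tends to $a$. Therefore

$$\sum_{j\in\mathcal E}|u_j-a|=o(N).\tag{14}$$

*Step 5: the unflipped bits.* Suppose that, along a subsequence, a positive multiple of $N$ unflipped bits have $u_j\ge\varepsilon$. Let $S$ consist of $\lfloor\eta N\rfloor$ of them, where $\eta\le\varepsilon/(2\nu(1))$ is a sufficiently small positive constant. By (11), $\sum_{j\in S}|X_W(j)|=o(N)$. Take $Y=\emptyset$.

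We first show that $\chi>0$. Apply (P3) to $S$ with $F=W-\mathbf 1_{\mathcal U}$. As in (13), at least $(c_0-o(1))l|S|$ edges join $S$ to $\mathcal U$, where $c_0=\nu(1)\pi(1-e^{-1})>0$. For small $\eta$, (P2) gives $l|S|-|\partial S|\le c_0l|S|/2$. Thus $\chi\ge c_0\eta/2$.

Each check in $\Gamma$ receives at least $\varepsilon$ from $S$. By (14), the flipped bits contribute $a|\Gamma|+o(m)$ in total. Together with (11) and (12), this gives

$$\chi\ge\chi\big(\varepsilon+a+1-a-\varepsilon/2\big),$$

which is a contradiction.

Hence only $o(N)$ unflipped bits have $u_j\ge\varepsilon$, and $\sum_{j\notin\mathcal E}u_j^2\le\varepsilon\|\mathbf u\|_1+o(N)$ for every $\varepsilon>0$. With (14), this shows that $\mathbf u$ has state $a$. ∎

The costs (6) are affine in the earlier iterates. By induction along a subsequence, every iterate of Algorithm 1 with the $\ell_2$ penalty has a state. The first step has $\omega=1$. If the current state is $a$ and the window average has state $\bar a$, the next state lies in $\mathcal A(\omega)$, where

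$$\omega=1-2\theta a\quad(k=0),\qquad \omega=1-\frac{2\alpha a+2\beta^k(a-\bar a)}{1+\alpha}\quad(k\ge1).\tag{15}$$

*Lemma 4:* If $\mathbf u$ has state $a$, then eventually $\mathrm{round}(\mathbf x)$ is not a nonzero codeword. If $a<1/2$, it is eventually not a codeword at all.

*Proof:* The rounded word has support $Y\cup Z$, with $Y\subseteq\mathcal E$, $Z\subseteq\mathcal E^c$ and $|Z|=o(N)$. If it is a codeword, every check in $\mathcal U\cap\partial Y$ meets $Z$. Then (P1) gives $|Y|=o(N)$, and Lemma 3 shows that the codeword is zero. If $a<1/2$, then $Y$ contains all but $o(N)$ flipped bits, so this is impossible. ∎

Consequently, the decoder is correct if it reaches a step with $\omega<\phi_1$, and it fails if all its states are below $1/2$.

### C. Decoding Thresholds

We first identify the two reference thresholds.

*Theorem 2:* The thresholds of LP decoding and of BP are $\lambda_{\rm LP}$ and $\lambda_{\rm BP}$, respectively.

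*Proof:* Apply Theorem 1 with $\mathbf c=\mathbf 1$. If $\lambda<\lambda_{\rm LP}$, then $\phi_1>1$ and the LP solution is the transmitted codeword. If $\lambda>\lambda_{\rm LP}$ is admissible, then $\phi_1<1$ and the state is below $1/3$. The statement for BP is proved in Appendix B. ∎

We now prove the main result.

*Theorem 3:* Fix $\kappa>0$, $T\ge1$ and $\lambda_0<\lambda_{\rm BP}$. There are $\alpha_*,\beta_*>0$ with the following property. If $\alpha\le\alpha_*$, all $\beta^k\ge\beta_*$, and $R\ge T+1$, then Algorithm 1 with the $\ell_2$ penalty succeeds at every $\lambda\le\lambda_0$. In particular, for $T=1$ and $L=2$, two restarts and six linear programs suffice.

Conversely, for any fixed parameters, this decoder fails at every admissible $\lambda>\lambda_{\rm BP}$.

*Proof:* The first step is enough when $\lambda<\lambda_{\rm LP}$, so consider $\lambda\in[\lambda_{\rm LP},\lambda_0]$. On this compact interval, $\phi(0)>1$. By Lemma 1, we can choose $0<\Delta\le a_*\le1/3$ and $M>1$ such that, throughout the interval,

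$$\phi(a_*)>1,\qquad \phi(0)\le M,\qquad |a-a'|<\Delta\ \Rightarrow\ |\phi(a)-\phi(a')|<a_*/2.$$

Set $\alpha_*=a_*/4$ and $\beta_*=TM/\Delta$. Then $\theta\ge1/2$ and $2\beta^k/(1+\alpha)\ge\beta_*$.

Suppose that the decoder errs along a typical sequence. Pass to a subsequence on which the numbers of steps are constant and all iterates have states. By Lemma 4 and Theorem 1, all runs are completed and every step has $\omega\ge\phi_1$. Thus any step with $\omega\le1$ produces a state $a$ with $\phi(a)=\omega$, and hence with $a>a_*$.

*Run $0$.* The first step has $\omega=1$. By induction, every later step has $\omega\le1-a_*$. There is at least one such step, so the output state $a^0$ satisfies $a^0>a_*$ and $\phi(a^0)\le1-a_*$.

*Run $1$.* At the first step, $a=\bar a=a^0$, so $1-a_*/2\le\omega\le1$. The new state $a'$ satisfies $\phi(a')\ge\phi(a^0)+a_*/2$, and therefore $a'\le a^0-\Delta$. At the second step,

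$$\omega\ge1-2\alpha+\beta_*\Delta>M,$$

so the state becomes $0$.

*The remaining steps through run $T$.* The window still contains the output of run $0$, so $\bar a\ge a_*/T$. From state $0$, we get $\omega\ge1+\beta_*a_*/T>M$, and the state remains $0$. Hence runs $1,\dots,T$ all end in state $0$.

*Run $T+1$.* Now $a=\bar a=0$. The first step has $\omega=1$ and produces a state above $a_*$. The second step has

$$\omega\le1-\beta_*a_*<0<\phi_1,$$

which is a contradiction.

For the converse, if $\lambda>\lambda_{\rm BP}$ is admissible, then $\phi(0)<1$ and $\mathcal A(1)=\{0\}$. By (15), every step has $\omega=1$ and state $0$. Lemma 4 shows that the decoder fails. ∎

*Remark 1:* The first restart moves the flipped bits back toward their received values, which is the wrong direction. This carries the center toward $\mathbf y$. The last restart then repels the decoder from that center, and only the flipped bits have moved far enough to be affected. The same proof shows that two linear programs suffice if one leaves rule (3), solves the ordinary LP, and takes one step with center $\mathbf y$ and $\rho\ge\beta_*$.

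The next theorem shows what is possible without moving the center, or with the $\ell_1$ penalty.

*Theorem 4:* Let $\lambda>\lambda_{\rm LP}$ be admissible.

1. With the $\ell_1$ penalty and $\alpha>0$, Algorithm 1 fails at $\lambda$ for all fixed parameters. If $R=0$, it also fails for every weight $\rho^0$ depending on $r$.
2. Consider the $\ell_2$ penalty with $R=0$. If $\phi(a)>1-2\theta a$ on $[0,1/3]$, it succeeds when run for a sufficiently large constant number of steps. If $\phi(a)<1-2\theta a$ for some $a\in(0,1/3]$, it fails for every $L$.
3. For each $\lambda>1$ there is $\kappa_0$ such that, if $\kappa\ge\kappa_0$, the $\ell_2$ decoder with $R=0$ fails at $\lambda$ for every $L$ and every weight $\rho^0$, even one depending on $r$.

*Proof:* 1) Let $\mathcal A(1)=\{a\}$, so that $a<1/3$. Suppose that all iterates so far have state $a$, and let $\hat{\mathbf u}$ be the displacement of the center. Up to an error of squared norm $o(N)$, every entry of $\hat{\mathbf u}-\mathbf u$ is at least $1/6$ in run $0$, and at least $\alpha/(6\rho^k)$ in later runs. Thus $u_j<\hat u_j$ for all but $o(N)$ bits. After division by $1+\rho^k$, the next cost has entries in $[-1,1]$, and all but $o(N)$ of them equal $1$. The next state is therefore $a$ again, and Lemma 4 applies.

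2) In the first case, $\phi(a)\ge1-2\theta a+\delta$ on all of $[0,1]$ for some $\delta>0$, since $\phi$ is constant on $[1/3,1]$. A step with $\phi_1\le\omega\le1$ produces a state with $\phi(a)=\omega$. The next value of $\omega$ is then at most $\omega-\delta$. After boundedly many steps, $\omega<\phi_1$.

In the second case, let $\phi(\tilde a)<1-2\theta\tilde a$. A step with $\omega>\phi(\tilde a)$ produces a state below $\tilde a$. The next step then has $\omega\ge1-2\theta\tilde a>\phi(\tilde a)$. Starting from $\omega=1$, all states stay below $1/3$.

3) Choose $\tilde a\in(0,1/3]$ with $1-2\tilde a>1/\lambda$. As $\kappa\to\infty$, we have $t_1\to\pi$ and hence $W_1(1)\to0$. For large $\kappa$, the floor $\sigma=(1-\tilde a)e^{-W_1(1)}$ therefore exceeds $1-3\tilde a$. With this floor, $\max(h_{\tilde a},\sigma)$ is proportional to $\nu_1$, so it equals $s_{\tilde a}$. Consequently,

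$$\phi(\tilde a)=\phi_1<1/\lambda<1-2\theta\tilde a\qquad\text{for all }\theta\in[0,1].$$

Pass to a subsequence on which $\theta$ converges, and apply the argument of part 2. ∎

*Remark 2:* The bound on the number of steps includes running the fixed-center $\ell_2$ decoder to any fixed tolerance. Up to scale and a constant, its objective is $\sum_j(u_j-\theta u_j^2)\ge0$. This does not increase under (5), and it is at most $N$ after the first step, because $\mathbf u=\mathbf 1/r$ is feasible. Stopping when a step gains less than $\varepsilon N$ thus takes at most $2+1/\varepsilon$ steps.

## V. Comparison of the Thresholds

Table I evaluates (4). By Theorem 3, the last column is also the supremum, over its parameters, of the threshold of the restartable $\ell_2$ decoder.

**TABLE I. Limiting values of $rp$ at threshold**

| $\kappa$ | LP and $\ell_1$ penalty | BP and $\ell_2$ restarts |
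|---|---|---|
| 1 | 0.207 | 0.217 |
| 10 | 0.602 | 0.753 |
| 1000 | 0.944 | 1.900 |

The fixed-center $\ell_2$ penalty improves strictly on LP decoding for every $\kappa$ and every fixed $\theta>0$, given a sufficiently large constant number of steps. Indeed, the success condition in part 2 of Theorem 4 holds at $\lambda_{\rm LP}$, and by continuity slightly above it.

This improvement disappears for large $\kappa$. Since $D(1-q\|q)\sim2e^{-4\lambda}$ for large $\lambda$, equation (4) gives

$$\lambda_{\rm LP}\to1,\qquad\lambda_{\rm BP}=\tfrac14\ln(2\kappa)+o(1)\qquad(\kappa\to\infty).$$

By part 3 of Theorem 4, the best fixed-center threshold also tends to $1$. The same limit bounds linearly many Sherali–Adams rounds, when success means that the transmitted codeword is the unique optimum [9, Theorem 1]. Two restarts outperform all of these decoders by an unbounded factor.

## VI. Conclusion

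For regular LDPC codes on the BSC, in the high-rate limit with logarithmic column weight, we derived an exact scalar recursion for linearized negative proximal decoding. A failed LP solution identifies almost all errors up to the BP threshold, and two restarts turn this information into the transmitted codeword. A penalty centered at $1/2$ does not do so in general within a bounded number of steps. The corresponding questions for fixed small degrees, for the Gaussian channel and for the nonconvex ADMM inner iteration are not settled here.

## Appendix A. Proof of Lemma 2

We use the configuration model. For fixed degrees, its probability of being simple stays bounded away from zero [16], so events whose probability tends to one transfer to our ensemble. We also use the standard fact that, for fixed degrees, averages of bounded local functions converge in probability to their expectations on the regular tree with independent errors [2].

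Properties (P1)–(P4) amount to countably many requirements with fixed rational tolerances. We show that each holds with probability tending to one as $n\to\infty$, once $r$ is large. The typical set then imposes a finite list of requirements that grows slowly enough with $r$.

*Proof of (P1):* On the tree, $K_i$ is $\mathrm{Bin}(r,p)$. Around a flipped bit, the $l$ values of $K_i$ are independent copies of $1+\mathrm{Bin}(r-1,p)$. The claims follow from Poisson approximation and the law of large numbers, since $l\to\infty$.

*Proof of (P2):* Expose the $ls$ edges of a set of $s\le N/4$ bits. Each meets an already visited check with conditional probability at most $2s/N$. The probability that some set of size $s$ has at least $\varepsilon ls$ such edges is at most

$$\Big(\frac{erN}{s}\Big)^s2^{ls}\Big(\frac{2s}N\Big)^{\varepsilon ls}=\Big[2er\,2^l\Big(\frac{2s}N\Big)^{\varepsilon l-1}\Big]^s.$$

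We have $r=e^{O(l)}$. For a small constant $\eta$ and all large $r$, the bound is therefore at most $(2s/N)^s$ whenever $s\le\eta N$. Its sum over these $s$ tends to zero as $n\to\infty$.

*Proof of (P3):* Rounding $F$ and $F'$ to multiples of $1/r$ changes the left side by $O(N/r)$. The number of rounded tables does not depend on $n$.

Condition on $\mathcal E$, with $|\mathcal E|\le(\lambda+1)N$, and on all its edges. Fix $S,S',Y$ and the tables. Expose the edges of $S$, which determine $F'$, and then those of $S'$. At most $(\lambda+3)m$ edges are exposed in total. Each new edge therefore meets any given check with conditional probability at most $(1+O(1/r))/m$. It follows that

$$\mathbb E\exp\Big(l\sum_{S}X_F+l\sum_{S'}X_{F'}\Big)\le e^{-l\tau(|S|+|S'|)+O(m/r)}.$$

There are at most $2^{(\lambda+1)N}=e^{o(m)}$ choices of $Y$. The sum over $S$, and likewise that over $S'$, is bounded by

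$$\sum_{s\le N}\binom nse^{-l\tau s}\le\sum_{s\le N}\frac{(Nre^{-l\tau})^s}{s!}\le e^{N+N|\ln r-l\tau|}=e^{o(m)}.$$

By Markov's inequality, the probability of any violation with tolerance $\varepsilon$ is at most $C_re^{-(\varepsilon-o(1))m}$, where $C_r$ does not depend on $n$. This tends to zero for large $r$.

*Proof of (P4):* Choose $\sigma'\in(\sigma(a),1-a)$ close to $\sigma(a)$. Put $s=\max(h_a,\sigma')$, $B'=\mathbb Es$ and $\nu=s/B'$. By the proof of Lemma 1, $I:=\mathbb E[\nu\ln\nu]<\tau$. Choose $\xi\in(0,1/2)$ with $I<(1-\xi)\tau$, and a small $\delta>0$. Set $v_j=a$ on $\mathcal E$. For $j\notin\mathcal E$, set

$$v_j=(1+\delta)\frac{B'}r\prod_{i\in\partial j}\nu(K_i),$$

and replace this value by $0$ if it exceeds $r^{-\xi}$.

On the tree, the counts around an unflipped bit are independent $\mathrm{Bin}(r-1,p)$ variables. Under this law, $\nu$ has mean $1+O(1/r)$, and the $l$-th power of this mean tends to $1$. Hence $\mathbf v(\mathcal E^c)\le(1+2\delta)B'N$ with high probability. Under the law tilted by $\nu$, the product is $r^{I/\tau+o(1)}$ with probability tending to one. Truncation therefore removes a vanishing fraction of the mean, even after conditioning on one of the counts.

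Given $K_i=k\le\sqrt r$, the values on the unflipped neighbors of $i$ are independent. Their sum has mean $(1+\delta+o(1))s(k)$ and variance $O(r^{-\xi})$. Call $i$ *bad* if this sum is less than $s(K_i)$. Since $s\ge\sigma'$ and $\Pr(K_i>\sqrt r)\le\lambda/\sqrt r$, Chebyshev's inequality shows that only $O(mr^{-\xi})$ checks are bad, with high probability.

On every unflipped neighbor of a bad check, replace $v_j$ by $\max(v_j,1/r)$. This adds $O(mr^{-\xi})=o(N)$ to the total.

It remains to verify (1). The corresponding point $\mathbf x$ equals $1-a$ on $\mathcal E$ and $v_j$ elsewhere. At a bad check, all $r$ coordinates lie in $[1/r,1-1/r]$, so (1) holds. At any other check, the unflipped coordinates are at most $r^{-\xi}$ each and have sum $z\ge s(K_i)\ge\sigma'$. Consider the distance from $\mathbf x_{\partial i}$ to a binary vector of odd weight.

- If the vector has at least two ones at unflipped positions, the distance is at least $2-2r^{-\xi}$.
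- If it has exactly one, the distance is at least $1+z-2r^{-\xi}$.
- If it has none, and its support is a proper subset of the flipped positions, the distance is at least $a+(1-a)$.
- If its support is exactly the flipped positions, then $K_i$ is odd and the distance is $K_ia+z\ge K_ia+h_a(K_i)$.

Each bound is at least $1$ for large $r$. Taking $\delta$ and $\sigma'-\sigma(a)$ small completes the proof. ∎

## Appendix B. Proof of the BP Threshold in Theorem 2

On the computation tree, let $Q_t$ be the posterior probability that a bit is flipped, as carried by a bit-to-check message after $t$ iterations. Thus $Q_0=p$. A check message has bias $\delta=\prod_{k=1}^{r-1}|1-2Q_t^{(k)}|$, where the factors are independent.

Its log-likelihood ratio in favor of a flip is $V=\pm\ln\frac{1+\delta}{1-\delta}$. The law of $\delta$ does not depend on the receiving bit. Given $\delta$ and a flipped receiving bit, $V$ has mean

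$$\psi(\delta)=\delta\ln\frac{1+\delta}{1-\delta}.$$

The function $\psi$ is increasing, and $\psi(e^{-2\lambda})=D(1-q\|q)$. The odds of $Q_{t+1}$ are $\frac p{1-p}\exp(\sum V)$, with a sum of $l-1$ independent messages.

*Case $\lambda>\lambda_{\rm BP}$.* Choose $\varepsilon\in(0,1/2)$ such that $\delta_1=e^{-2(1-2\varepsilon)\lambda}$ satisfies $\psi(\delta_1)<(1-2\varepsilon)\tau$. We show that, for large $r$ and all $t$,

$$\Pr(\text{the bit is flipped and }Q_t\le r^{-\varepsilon})\ge(1-\varepsilon)p.\tag{16}$$

This holds at $t=0$. If it holds at $t$, then $Q_t\mathbf 1\{Q_t\le r^{-\varepsilon}\}$ has mean at least $(1-\varepsilon)p$ and variance at most $pr^{-\varepsilon}$. By Chebyshev's inequality, a sum of $r-1$ copies is at least $(1-2\varepsilon)\lambda$ with probability $1-O(r^{-\varepsilon})$. On that event, $\delta\le\delta_1$.

Since $l=O(\ln r)$, all messages entering a bit have bias at most $\delta_1$ with probability $1-o(1)$. Given this event and a flipped bit, they are independent and bounded, with means at most $\psi(\delta_1)$. Their sum is at most $(1-2\varepsilon)\ln r$ with probability $1-o(1)$, and then $Q_{t+1}\le r^{-\varepsilon}$.

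All estimates are uniform in $t$, which proves (16). They also apply to the final decision, which uses $l$ messages. The bit error probability thus remains at least $(1-\varepsilon)p$.

*Case $\lambda<\lambda_{\rm BP}$.* Choose $\varepsilon>0$ with $(1+\varepsilon)\tau<\psi(e^{-2\lambda})$. In the first iteration, $\delta=(1-2p)^{r-1}\to e^{-2\lambda}$. Consider the test that declares a flip when $\sum V\ge(1+\varepsilon)\ln r$.

By Hoeffding's inequality, it misses a flip with probability at most $r^{-c}$ for some $c\in(0,\varepsilon]$. For an unflipped bit, $\mathbb Ee^{\sum V}=1$, so its false alarm probability is at most $r^{-1-\varepsilon}$. The posterior decision is at least as good as this test. Hence the first bit messages have error probability $O(r^{-1-c})$.

The next check messages have error probability $O(r^{-c})$, and therefore Bhattacharyya parameter $O(r^{-c/2})$. The next bit messages have Bhattacharyya parameter $b_2\le r^{-2}$ for large $r$. The standard bound $b_{t+1}\le(rb_t)^{l-1}$ [2] now gives $b_t\to0$. ∎
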